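\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the optimal complexity of inertial relative-error proximal methods for approximating monotone flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how accurately the flow of a maximal monotone operator can be computed from $N$ proximal subproblems solved within the relative-error criterion of the hybrid proximal extragradient (HPE) method. For time $t$, initial speed $M$ and tolerance $\sigma\in[0,1[$, the optimal worst-case root-mean-square error has order
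\[
Mt\,\min\Big\{1,\ \frac1N+\frac{\sigma}{\sqrt{(1-\sigma^2)N}}\Big\}.
\]
The upper bound is attained by a multi-step inertial method with under-relaxed reflections. The lower bound holds for all adaptive randomized methods. With exact resolvents, the method is deterministic and has error $\mathcal O(1/N)$, with no logarithmic factor and no regularity assumption on the operator. For every fixed $\sigma>0$, by contrast, the Crandall--Liggett order $1/\sqrt N$ cannot be improved. We apply the results to forward-backward and Tseng-type steps.
\end{abstract}

\section*{Introduction}

Inertia, relaxation and relative-error tolerances are three standard devices for making the proximal point (PP) method cheaper. Alves and Marcavillaca \cite{AM} combined them in one algorithm, which extends both the inertial PP method of Alvarez and Attouch \cite{AA} and the HPE method of Solodov and Svaiter \cite{SS}. Their complexity bounds have the same order as those without inertia. This leaves two questions: how much can inertia gain for a general maximal monotone operator, and how much of the gain survives a relative error?

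The parameter condition in \cite{AM} points to a setting in which both questions can be answered. For exact resolvents, its boundary is the curve on which the algorithm becomes a second-order discretization of the underlying flow (see Subsection \ref{sub:am}). We therefore measure a method by how well it follows that flow, and we find the optimal error jointly in the number of subproblems and the tolerance.

Section \ref{sec:pre} states the problem, reviews earlier work and lists the contributions. Section \ref{sec:alg} presents the method and its error estimate (Theorem \ref{th:up}), and Section \ref{sec:coef} constructs its coefficients. Section \ref{sec:low} proves the lower bounds and the main result, Theorem \ref{th:main}. Splitting methods are treated in Section \ref{sec:split}, and Section \ref{sec:end} discusses limitations.

\section{Preliminaries, earlier results and general notation}\label{sec:pre}

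\subsection{Problem statement}

Let $T$ be a maximal monotone operator on a real Hilbert space $\HH$, and let $S(\cdot)$ be the contraction semigroup on $\overline{\dom T}$ associated with
\begin{equation}\label{eq:flow}
0\in u'(t)+T(u(t)).
\end{equation}
Given $z_0\in\dom T$ and $t>0$, we want to approximate $S(t)z_0$. We do not assume that $T$ has a zero.

Recall that $v\in T^\varepsilon(z)$ means $\inner{v-v'}{z-z'}\ge-\varepsilon$ whenever $v'\in T(z')$. For $\sigma\in[0,1[$, a \emph{$\sigma$-oracle} receives $w\in\HH$ and $\lambda>0$ and returns a triple $(\tilde z,v,\varepsilon)$, with $\varepsilon\ge 0$, that satisfies the HPE criterion
\begin{equation}\label{eq:hpe}
v\in T^\varepsilon(\tilde z),\qquad
\norm{\lambda v+\tilde z-w}^2+2\lambda\varepsilon\le\sigma^2\norm{\tilde z-w}^2 .
\end{equation}
A $0$-oracle evaluates the resolvent $J_\lambda:=(I+\lambda T)^{-1}$.

An \emph{$N$-call method} makes at most $N$ oracle calls and then outputs a point $\hat z$. Its points, stepsizes and output may be arbitrary measurable functions of earlier answers and of random bits. The oracle may depend measurably on the past, but not on bits that have yet to be drawn. Define
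\[
\Err(N,\sigma):=\sup_{\HH}\ \inf_{\text{$N$-call methods}}\ \sup\ \frac{\big(\E\norm{\hat z-S(t)z_0}^2\big)^{1/2}}{Mt},
\]
where the inner supremum is over all $T$ and $z_0$ with $\dist(0,T(z_0))\le M$, and all $\sigma$-oracles for $T$. Rescaling space and time shows that this number does not depend on $M,t>0$.

\subsection{The proximal point method and the exponential formula}

The Crandall--Liggett estimate \cite{CL} is
\[
\norm{J_{t/N}^Nz_0-S(t)z_0}\le 2Mt/\sqrt N;
\]
see \cite{PS} for its role in the theory of the PP method. For subdifferentials the same scheme has order one \cite{Ru,NSV}. For linear generators, faster rational approximations are well understood \cite{BT,ER}.

For nonlinear monotone problems, convergence of multistep and Runge--Kutta schemes without smoothness of the solution was proved by Nevanlinna \cite{Ne}, by Hansen and Ostermann \cite{HO} and, in a variational setting, by Emmrich and Thalhammer \cite{ET}. The published rates known to us that cover all maximal monotone operators have order at most $1/2$. Recent inexact anchored methods \cite{JY,YL} accelerate the decay of a residual, which is a different task from following \eqref{eq:flow}.

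\subsection{The inertial under-relaxed HPE method of Alves and Marcavillaca}\label{sub:am}

With constant parameters, the method of \cite{AM} calls the oracle at $w_{k-1}=z_{k-1}+\alpha(z_{k-1}-z_{k-2})$ and sets $z_k=w_{k-1}-\tau\lambda v_k$. Assumption (A) of that paper requires
\[
(1+\sigma)\tau<\tau_*(\alpha):=\frac{2(1-\alpha)^2}{2(1-\alpha)^2+3\alpha-1}.
\]
Take $\sigma=0$ and $h=\tau\lambda/(1-\alpha)$, and substitute the samples $z_k=u(kh)$ of a smooth curve. By Taylor expansion, up to $\mathcal O(h^2)$,
\[
-v_k=u'\Big(kh+\frac{3\alpha-1}{2(1-\alpha)}h\Big),\qquad
\tilde z_k=u\Big(kh+\frac{(1-\tau)(1-\alpha)}{\tau}h\Big).
\]
The two times coincide exactly when $\tau=\tau_*(\alpha)$. In particular, the classical endpoint $\alpha=1/3$, $\tau=1$ is the two-step backward differentiation formula. By Dahlquist's barrier \cite{Da}, further inertial terms with constant coefficients cannot raise the order of an A-stable multistep scheme beyond two. Our coefficients will vary from step to step.

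\subsection{The main contributions}

Throughout, we write
\[
\gamma:=\sigma/\sqrt{1-\sigma^2}.
\]
\begin{itemize}
\item[(i)] A fixed number of exact resolvents per time step $h$ is enough to follow every monotone flow within $CMh$, where $C$ does not depend on the length of the time interval (Theorem \ref{th:up}). No coupled implicit system is solved.
\item[(ii)] Relative errors add only $C\gamma Mh\sqrt k$ after $k$ steps (Theorem \ref{th:up}). Thus tolerances of order $N^{-1/2}$ do not affect the rate.
\item[(iii)] Both terms are optimal, uniformly in $N$ and $\sigma$ (Theorem \ref{th:main}). In particular, for fixed $\sigma>0$ no choice of inertia, relaxation or stepsizes improves the order $1/\sqrt N$.
\end{itemize}

Several ideas are borrowed. Comparing an iterate with a time average of the exact solution is the doubling of variables of Kuznetsov \cite{Ku}, used here with a quadratic energy as in G-stability \cite{Da2}. Section \ref{sec:coef} draws on lossless filter banks \cite{Va} and de Branges--Rovnyak kernels \cite{dBR}, and was suggested by the reflectionless potentials of \cite{AL}. Removing bias with a random number of calls is in the spirit of \cite{RG,As}. The lower bounds use the max-functions of \cite{NY} and a rotation-invariance argument of the kind found in \cite{Ch}.

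\subsection{General notation and basics on monotone flows}

The letter $C$ denotes absolute constants, which may change from line to line, and $|\cdot|$ is the Euclidean norm of $\mathbb C^d$. Integrals without limits are over $\R$.

If $p\in T(y)$, then $u(t):=S(t)y$ is $\norm p$-Lipschitz and satisfies \eqref{eq:flow} almost everywhere \cite[Th\'eor\`eme 3.1]{Br}. Put $p(t):=-u'(t)$ for $t>0$, and extend by $u(t):=y$ and $p(t):=p$ for $t<0$. With $M:=\norm p$, we have
\begin{equation}\label{eq:up}
p(t)\in T(u(t))\quad\text{and}\quad\norm{p(t)}\le M\qquad\text{for almost all }t\in\R .
\end{equation}

\section{A multi-step inertial HPE method with under-relaxed reflections}\label{sec:alg}

The coefficients of the method come from the following proposition, which does not involve $T$. It is proved in Section \ref{sec:coef}.

\begin{proposition}[inertial coefficients]\label{pr:coef}
There are absolute constants $K\in\mathbb N$, $c\in[1,2]$, $r\in\,]0,1/2]$ and $C$ with the following property. For every $n\ge1$ there exist $d\ge K$, orthogonal matrices $U_0,\dots,U_{n-1}\in\R^{d\times d}$ and holomorphic maps $G_0,\dots,G_n$ from $\Delta:=\{s\in\mathbb C:|s|<r\}$ to $\mathbb C^d$, with real Taylor coefficients, such that:
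\begin{itemize}
\item[\rm(a)] $G_{k+1}(s)=U_k\diag\big(\frac{1-s}{1+s}I_K,\,I_{d-K}\big)G_k(s)$;
\item[\rm(b)] $|\ee^{cks}G_k(s)|\le C$ on $\Delta$;
\item[\rm(c)] $a_k:=G_k(0)$ is a unit vector, and $a_{k,i}\ge1/(2\sqrt K)$ for $i\le K$.
\end{itemize}
\end{proposition}

Given a time step $h>0$, set
\begin{equation}\label{eq:par}
\mu:=\frac hc,\qquad
\tau:=\begin{cases}2-4\sigma^2/(1-\sigma)^2,&\sigma\le1/3,\\ 1/2,&\sigma>1/3,\end{cases}
\qquad\lambda:=\frac{2\mu}\tau\le4h .
\end{equation}

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 1. An inexact under-relaxed reflection $w\mapsto w^+$}
\begin{itemize}
\item[\bf1:] Call the oracle at $(w,\lambda)$, and put $e:=\lambda v+\tilde z-w$.
\item[\bf2:] If $\sigma=0$ or $\sigma>1/3$, return $w^+:=w-\tau\lambda v$.
\item[\bf3:] Otherwise toss a fair coin. On heads, return $w^+:=w+e-\tau\lambda v$. On tails, replace $w$ by $w-e$ and go to Step 1.
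\end{itemize}
\end{minipage}}

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 2. A multi-step inertial HPE method for approximating (\ref{eq:flow})}
\begin{itemize}
\item[] {\bf Input:} $z_0\in\HH$, $h>0$, $n\ge1$ and $\sigma\in[0,1[$. Set $x_0:=(a_{0,i}z_0)_{i=1}^d\in\HH^d$.
\item[\bf1:] {\bf for} $k=0,\dots,n-1$ {\bf do}
\item[\bf2:] For $i=1,\dots,K$, apply Algorithm 1 to $w_{k,i}:=x_{k,i}/a_{k,i}$ and set $x_{k,i}^+:=a_{k,i}w_{k,i}^+$. For $i>K$, set $x^+_{k,i}:=x_{k,i}$.
\item[\bf3:] Set $x_{k+1}:=U_kx_k^+$ and $z_{k+1}:=\sum_{i=1}^d a_{k+1,i}\,x_{k+1,i}$.
\end{itemize}
\end{minipage}}

\medskip\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Since $a_{k+1}=U_ka_k$, each $w_{k,i}$ equals $z_k$ plus a fixed linear combination of the earlier displacements $w_{j,l}^+-w_{j,l}$. This is the inertial step.
\item[(ii)] For $\sigma=0$, Algorithm 1 is the reflection $2J_\lambda-I$. For $\sigma>1/3$, it is the under-relaxed extragradient step of \cite{AM} with $\tau=1/2$. In the remaining case it makes two calls on average, and the coin gives the error a random sign.
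\end{itemize}

For the rest of this section, fix $p\in T(y)$ and use the notation of \eqref{eq:up}. The next lemma is the only place where the error analysis uses the oracle.

\begin{lemma}\label{lm:step}
Let $\Psi\ge0$ be smooth, with $\int\Psi=1$ and $|\Psi(t)|+|\Psi'(t)|=\mathcal O(t^{-4})$. Put $m:=\int_{-\infty}^0\Psi$. The output $w^+$ of Algorithm 1 on input $w$ is square integrable, and
\begin{align*}
\E\int(\Psi-\mu\Psi')\norm{w^+-u}^2\le{}&\int(\Psi+\mu\Psi')\norm{w-u}^2+81\gamma^2\mu^2M^2\\
&+2\mu mM\big(\norm{w-y}+\E\norm{w^+-y}\big).
\end{align*}
\end{lemma}

\begin{proof}
Define
\[
\Phi_\pm(x):=\int(\Psi\pm\mu\Psi')\norm{x-u}^2\mp2\mu m\inner p{x-y}.
\]
Each $\Phi_\pm$ is $\norm x^2$ plus an affine function. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\E\,\Phi_-(w^+)\le\Phi_+(w)+81\gamma^2\mu^2M^2 .
\end{equation}
Integration by parts gives $\int\Psi'\norm{x-u}^2=2\int\Psi\inner{u'}{x-u}$. Hence, for any $x\in\HH$ and any $v\in T^\varepsilon(\tilde z)$,
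\begin{equation}\label{eq:key}
\begin{aligned}
\Phi_+(x+\mu v)-\Phi_-(x-\mu v)&=4\mu\int\Psi(t)\inner{v-p(t)}{x-u(t)}\,dt\\
&\ge4\mu\big(\inner v{x-\tilde z}-M\norm{x-\tilde z}-\varepsilon\big).
\end{aligned}
\end{equation}
For the inequality, write $x-u=(x-\tilde z)+(\tilde z-u)$ and use \eqref{eq:up} and $\Psi\ge0$.

\emph{Case $\sigma=0$.} Here $\lambda=\mu$, $e=0$ and $\varepsilon=0$. Taking $x=\tilde z$ in \eqref{eq:key} gives \eqref{eq:goal}.

\emph{Case $\sigma>1/3$.} Here $\lambda=4\mu$. With $g:=w-\tilde z$, the inequality in \eqref{eq:hpe} becomes
\[
\inner vg-\varepsilon\ge2\mu\norm v^2+\frac{1-\sigma^2}{8\mu}\norm g^2 .
\]
For $x=w-\mu v$, the last bracket in \eqref{eq:key} is thus at least
\[
\mu\norm v^2-\mu M\norm v+\frac{1-\sigma^2}{8\mu}\norm g^2-M\norm g\ge-\frac{\mu M^2}4-\frac{2\mu M^2}{1-\sigma^2}.
\]
Since $1/(1-\sigma^2)\le9\gamma^2$, we obtain \eqref{eq:goal}.

\emph{Case $0<\sigma\le1/3$.} Put $\bar\sigma:=\sigma/(1-\sigma)\le1/2$, so that $\mu=(1-2\bar\sigma^2)\lambda\ge\lambda/2$ and $\bar\sigma^2\le2\gamma^2$. The number $\nu:=\mu(\lambda-\mu)$ then satisfies
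\[
\bar\sigma^2\lambda^2\le\nu\le8\gamma^2\mu^2 .
\]
Consider one pass through Steps 1--3, with current point $w$. By \eqref{eq:hpe}, $(1-\sigma)\norm{\tilde z-w}\le\lambda\norm v$, and hence $\norm e^2+2\mu\varepsilon\le\nu\norm v^2$. Apply \eqref{eq:key} with $x=w+e-\mu v=\tilde z+(\lambda-\mu)v$ to get
\[
\Phi_-(w+e-2\mu v)\le\Phi_+(w+e)+4\mu\varepsilon-2\nu\big(\norm v^2-M^2\big).
\]
Since $\Phi_+(w+e)+\Phi_+(w-e)=2\Phi_+(w)+2\norm e^2$, it follows that
\[
\tfrac12\Phi_-(w+e-2\mu v)+\tfrac12\Phi_+(w-e)\le\Phi_+(w)+\nu M^2 .
\]
Let $Y_j$ be $\Phi_-(w^+)$ if the algorithm has stopped within $j$ tosses, and the value of $\Phi_+$ at the current point otherwise. We have shown that $\E Y_j\le\E Y_{j-1}+2^{1-j}\nu M^2$. The $Y_j$ have a common lower bound and converge almost surely to $\Phi_-(w^+)$. Fatou's lemma gives \eqref{eq:goal}.
\end{proof}

\begin{theorem}[global error estimate for Algorithm 2]\label{th:up}
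For every maximal monotone $T$, every $\sigma$-oracle, every $p\in T(y)$ and every $k\le n$,
\begin{equation}\label{eq:est}
\big(\E\norm{z_k-S(kh)y}^2\big)^{1/2}\le C\Big(\norm{z_0-y}+\big(1+\gamma\sqrt k\,\big)h\norm p\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $t_j:=jh=cj\mu$ and $\delta:=\Lambda\mu$, where $\Lambda\ge2/r$ is an absolute constant fixed below. Lemma \ref{lm:ker} provides a probability density $\psi_\delta$ and assigns a function $[G]$ on $\R$ to each bounded holomorphic $G$ on $\Delta$ with real Taylor coefficients. Set
\[
\kappa_j:=[G_j],\qquad\Psi_{j,i}:=\Big[\frac{G_{j,i}}{a_{j,i}(1+s)}\Big]\quad(i\le K).
\]
Then $\int\kappa_j=a_j$ and $\int\Psi_{j,i}=1$. Multiply the functions in brackets by $\ee^{cjs}$, and apply Lemma \ref{lm:ker} and Proposition \ref{pr:coef}(b),(c). For $\Lambda$ large enough, this gives
\begin{equation}\label{eq:loc}
|\kappa_j(t)|\le C\psi_\delta(t-t_j),\qquad
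\tfrac12\psi_\delta(t-t_j)\le\Psi_{j,i}(t)\le\tfrac32\psi_\delta(t-t_j).
\end{equation}
In particular, $\Psi_{j,i}\ge0$ and $\int_{-\infty}^0\Psi_{j,i}\le C(1+j)^{-3}$.

For $i\le K$ we have $\kappa_{j,i}=a_{j,i}(\Psi_{j,i}+\mu\Psi_{j,i}')$. Let $\kappa_j^+$ be obtained from $\kappa_j$ by replacing these components with $a_{j,i}(\Psi_{j,i}-\mu\Psi'_{j,i})$. Proposition \ref{pr:coef}(a) says that $\kappa_{j+1}=U_j\kappa_j^+$.

For $x\in\HH^d$ and $\kappa:\R\to\R^d$, define
\[
Q(x,\kappa):=\sum_{i=1}^d\Big(\norm{x_i}^2-2\Big\langle x_i,\int\kappa_iu\Big\rangle+\Big(\int\kappa_i\Big)\int\kappa_i\norm u^2\Big),
\qquad Q_j:=Q(x_j,\kappa_j).
\]
The form $Q$ is unchanged when one orthogonal matrix acts on both arguments. Hence $Q_{j+1}=Q(x_j^+,\kappa_j^+)$. For $i\le K$, the $i$th terms of $Q(x_j,\kappa_j)$ and $Q(x_j^+,\kappa_j^+)$ are $a_{j,i}^2$ times the two integrals in Lemma \ref{lm:step}. The other terms agree. Applying that lemma conditionally on the past shows, inductively, that all iterates are square integrable and that
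\begin{equation}\label{eq:rec}
\E Q_{j+1}\le\E Q_j+81\gamma^2\mu^2M^2+\frac{C\mu M}{(1+j)^3}\sum_{i\le K}\E\big(\norm{w_{j,i}-y}+\norm{w_{j,i}^+-y}\big).
\end{equation}

Next, let $E_j^2:=\sum_i\norm{x_{j,i}-a_{j,i}u(t_j)}^2$. The value of $Q_j$ does not change if we subtract $u(t_j)$ from $u$ and $a_{j,i}u(t_j)$ from each $x_{j,i}$. Since $u$ is $M$-Lipschitz, \eqref{eq:loc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cmp}
|Q_j-E_j^2|\le2E_jM\int|\kappa_j(t)|\,|t-t_j|\,dt+M^2\int|\kappa_j(t)|\,|t-t_j|^2dt\le ChM(E_j+hM).
\end{equation}
By Proposition \ref{pr:coef}(c) and the orthogonality of $U_j$,
\[
\norm{w_{j,i}-y}\le CE_j+Mt_j,\qquad\norm{w_{j,i}^+-y}\le CE_{j+1}+Mt_{j+1}.
\]
Put $\bar E^2:=\max_{j\le k}\E E_j^2$. Sum \eqref{eq:rec}, using $\sum_j(1+j)^{-2}<\infty$, the bound \eqref{eq:cmp} and $E_0=\norm{z_0-y}$. We find
\[
\bar E^2\le\norm{z_0-y}^2+81k\gamma^2h^2M^2+ChM(\bar E+hM).
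\]
So $\bar E$ is bounded by the right-hand side of \eqref{eq:est}. Finally, $\norm{z_k-u(t_k)}\le E_k$ because $|a_k|=1$.
\end{proof}

\noindent{\bf Remark.} The theorem also covers every $z_0\in\overline{\dom T}$. Take $\ell=(1+\gamma\sqrt k)h$, $y=J_\ell z_0$ and $p=(z_0-y)/\ell$. Since $S(kh)$ is nonexpansive, the root-mean-square distance from $z_k$ to $S(kh)z_0$ is at most $C\norm{z_0-J_\ell z_0}$.

\begin{corollary}\label{cor:up}
$\Err(N,\sigma)\le C\min\{1,\,1/N+\gamma/\sqrt N\}$. The bound is attained without knowledge of $M$, and by a deterministic method if $\sigma=0$ or $\sigma>1/3$.
\end{corollary}

\begin{proof}
The output $z_0$ has error at most $Mt$, which settles the cases $N<4K$ and $\gamma^2>N$. Otherwise, run Algorithm 2 with $n=\lfloor N/(4K)\rfloor$ and $h=t/n$. Output $z_n$ if it finishes within $N$ calls, and $z_0$ if it does not. The second event requires fewer than $N/4$ heads in $N$ tosses, so by Hoeffding's inequality it has probability at most $\ee^{-N/8}$. Now use \eqref{eq:est} with $y=z_0$.
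\end{proof}

\section{On the construction of the inertial coefficients}\label{sec:coef}

We use the two complex coordinates $s$ and
\[
\omega=\frac{1+s}{1-s}
\]
interchangeably, both for functions and for sets. The half-plane $\re s<0$ is the disc $|\omega|<1$, and $s=0$ is $\omega=1$.

One reflection corresponds to the factor $\omega^{-1}=\exp(-2s-\frac23s^3-\cdots)$. The terms beyond the first accumulate under iteration. Lemma \ref{lm:bl} cancels all of them, up to a bounded remainder, by occasional Blaschke factors. Formally these factors are steps backward in time with complex stepsizes, which the oracle cannot supply. Lemma \ref{lm:lat} reproduces their effect by orthogonal mixing with stored vectors, at no cost in oracle calls.

\subsection{A sequence of Blaschke products}

Let $D$ be a large integer, with $\rho:=(4D)^{-1/3}\le1/10$. Put $r:=\rho/10$ and
\[
\Omega:=\big\{s=-\rho\,\ee^{a+i\theta}:\ |a|+|\theta|<\pi/2\big\},\qquad
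\chi:=\frac12\Big(\frac s\rho+\frac\rho s\Big).
\]
The lens $\Omega$ lies in $|\omega|<1$. Its closure meets the unit circle only at the two corners $s=\pm i\rho$, which are the zeros of $\chi$. On $\overline\Omega$ we have $\rho/5\le|s|\le5\rho$. Thus $\overline\Omega$ is disjoint from $\overline\Delta$ and does not contain $\omega=0$.

For $x=\cos\theta\in\,]0,1]$, the function
\[
b_x:=\frac{\chi+x}{\chi-x}=\frac{s^2+2x\rho s+\rho^2}{s^2-2x\rho s+\rho^2}
\]
is a Blaschke product in $\omega$ with real coefficients. Its zeros $s=-\rho\,\ee^{\pm i\theta}$ belong to $\Omega$.

\begin{lemma}\label{lm:bl}
There are an integer $D$, numbers $x_1,x_2,\ldots\in\,]0,1]$ and constants $c\in[1,2]$, $c_0>0$ and $C$ such that
\[
\Theta_k:=\prod_{1\le j\le k/D}b_{x_j}\qquad\text{and}\qquad\phi_k:=\omega^{-k}\Theta_k
\]
satisfy
\begin{align}
|\ee^{cks}\phi_k|&\le C&&\text{on }\Delta,\text{ for }k\ge0,\label{eq:band}\\
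|\phi_k/\phi_l|&\le C\,\ee^{-c_0(l-k)|\chi|}&&\text{on }\partial\Omega,\text{ for }l\ge k\ge0.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
On $[0,\pi/2]$, let
\[
f(\theta):=A\cos\theta+\frac1{2\pi}\sum_{m\ge3\text{ odd}}\rho^{m-3}\cos m\theta,
\qquad A:=1+\frac1{2\pi}\Big(\frac13-\frac{\rho^2}5+\frac{\rho^4}7-\cdots\Big).
\]
This function has integral one, and $1\le A\le1.1$. Since $|\cos m\theta|\le m\cos\theta$ for odd $m$, we have $\frac12\cos\theta\le f(\theta)\le2\cos\theta$. On $\Delta$,
\[
\log b_{\cos\theta}=4\sum_{m\text{ odd}}\frac{\cos m\theta}m\Big(\frac s\rho\Big)^m,\qquad
\log\omega=2\sum_{m\text{ odd}}\frac{s^m}m .
\]
The functions $\cos m\theta$, $m$ odd, are orthogonal on $[0,\pi/2]$ with squared norm $\pi/4$. Therefore
\begin{equation}\label{eq:mean}
\int_0^{\pi/2}f(\theta)\log b_{\cos\theta}\,d\theta=D(\log\omega-cs),\qquad c:=2-4\pi A\rho^2\in[1,2].
\end{equation}

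The only zero of $f$ is a simple one at $\pi/2$. Hence $\varrho(\theta):=(\int_\theta^{\pi/2}f)^{1/2}$ is a smooth diffeomorphism of $[0,\pi/2]$ onto $[0,1]$, and $\varrho^2\le2(1-\sin\theta)\le2\cos^2\theta$. Define the smooth function $X$ by $X(\varrho(\theta))=\cos\theta$. Writing $|\cdot|_{\mathbb Z}$ for the distance to $\mathbb Z$, set
\[
x_j:=X\Big(\big(2|j\sqrt2|_{\mathbb Z}\big)^{1/2}\Big)\ge|j\sqrt2|_{\mathbb Z}^{1/2}.
\]
If $\theta$ has density $f$, then $\varrho(\theta)^2$ is uniform on $[0,1]$. So \eqref{eq:mean} and Lemma \ref{lm:rot}(b), applied to $\varrho\mapsto\log b_{X(\varrho)}(s)$, give
\[
\Big|\sum_{j\le J}\log b_{x_j}-JD(\log\omega-cs)\Big|\le C\qquad(s\in\Delta,\ J\ge0),
\]
where $C$ may depend on $D$. This is \eqref{eq:band} for $k=JD$. The fewer than $D$ further factors for a general $k$ only change the constant.

We turn to \eqref{eq:decay}. In this paragraph the constants do not depend on $D$. On $\partial\Omega$,
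\[
-\chi=\cosh a\,\sin|a|\pm i\sinh a\,\cos a,\qquad|\re s|=\rho\,\ee^a\sin|a|,\qquad|a|\le\pi/2 .
\]
Thus $|\re s|\ge c_1\rho|\chi|$ for some $c_1>0$. For $|a|\le\pi/4$, the imaginary part of $\chi$ is comparable to $|\chi|$. For $|a|\ge\pi/4$, the point $-\chi$ stays in a compact set disjoint from $[0,1]$. In both cases $|\chi|+x\le C|\chi+x|$ for $x\in\,]0,1]$, and so
\[
\log|1/b_x|\le\frac{2|\chi|}{|\chi+x|}\le C\min\{1,|\chi|/x\}.
\]
By Lemma \ref{lm:rot}(a), the sum of $\log|1/b_{x_j}|$ over any $\ell$ consecutive indices is at most
\[
C\Big(1+|\chi|\sum_{i=1}^{\ell-1}\sqrt{8\ell/i}\Big)\le C(1+\ell|\chi|).
\]
Also $|\omega|^2=1-4|\re s|/|1-s|^2\le\ee^{-|\re s|}$. The quotient $\Theta_l/\Theta_k$ has at most $1+(l-k)/D$ factors, and $1/D=4\rho^3$. Consequently
\[
\log|\phi_k/\phi_l|\le C+(l-k)|\chi|\big(C\rho^3-c_1\rho/2\big).
\]
Fix $D$ so large that the last bracket is negative.
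\end{proof}

From now on $D$ is fixed, so constants depending on it are absolute.

\subsection{Realization by orthogonal matrices}

\begin{lemma}\label{lm:lat}
For every $n$ there exist $d\ge 1$, real orthogonal matrices $V_k$ and holomorphic maps $g_k:\Delta\to\mathbb C^d$ with real Taylor coefficients such that, for $0\le k\le n$,
\[
g_{k+1}=V_k\diag(\omega^{-1},1,\dots,1)\,g_k,\qquad|g_k|=1\ \text{ at }s=0,\qquad|g_k|\le C|\phi_k|\ \text{ on }\Delta .
\]
\end{lemma}

\begin{proof}
We work in the coordinate $\omega$.

\emph{Step 1: a finite-dimensional Hilbert space.} Let $\mathcal A$ be the algebra of functions holomorphic near $\overline\Omega$. Let $W$ be the monic quadratic polynomial that vanishes at the two corners. It has real coefficients, it is bounded away from zero on $\Delta$, and $|W|\le C|\chi|$ on $\partial\Omega$. For $f\in\mathcal A$, define the Hilbertian seminorm
\[
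\norm f_{\mathcal Y}^2:=\sum_{l=0}^n\ \inf_{g\in\mathcal A}\int_{\partial\Omega}\Big|\frac{Wf}{\phi_l}-g\Big|^2|d\omega| .
\]
It vanishes on $\Theta_n\mathcal A$. Conversely, suppose that it vanishes at $f$. Then the contour integrals of $Wf/\phi_n$ against all polynomials are zero, so this function has no pole in $\Omega$, and $f\in\Theta_n\mathcal A$. We thus have a Hilbert norm on the finite-dimensional space $\mathcal Y:=\mathcal A/\Theta_n\mathcal A$.

For $f\in\mathcal A$ and $0\le k\le n$,
\begin{equation}\label{eq:Y}
\norm{\omega f}_{\mathcal Y}\le\norm f_{\mathcal Y},\qquad\norm{\phi_kf}_{\mathcal Y}\le C\max_{\partial\Omega}|f| .
\end{equation}
The first inequality holds because $|\omega|\le1$ on $\partial\Omega$. In the second, the terms with $l\le k$ vanish, since $\phi_k/\phi_l\in\mathcal A$. By \eqref{eq:decay}, the other terms sum to at most $\max_{\partial\Omega}|f|^2$ times
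\[
C\int_{\partial\Omega}|\chi|^2\sum_{j\ge1}\ee^{-2c_0j|\chi|}\,|d\omega|\le C .
\]

\emph{Step 2: the recursion.} Let $H^2$ be the Hardy space of the unit disc, with kernel $e_\eta(\omega):=1/(1-\bar\eta\omega)$. For $k\ge0$, let $L_kf$ be the class of $\omega^{-k}f$ in $\mathcal Y$. This class depends only on finitely many derivatives of $f$ at the zeros of $\Theta_n$. It is therefore defined for any $f$ holomorphic near those zeros, and $L_k:H^2\to\mathcal Y$ is bounded. Equip $H^2$ with the norm
\[
\norm f_k^2:=\norm f_{H^2}^2+\norm{L_kf}_{\mathcal Y}^2 .
\]
Its reproducing kernel is $R_k(\cdot,\eta)=(I+L_k^*L_k)^{-1}e_\eta$, that is,
\begin{equation}\label{eq:R}
R_k(\omega,\eta)=\frac1{1-\omega\bar\eta}-\big\langle(I+L_kL_k^*)^{-1}L_ke_\eta,\,L_ke_\omega\big\rangle_{\mathcal Y}.
\end{equation}
The space $\mathcal K:=H^2\ominus\Theta_nH^2$ contains the range of $L_k^*$. It is finite-dimensional and consists of rational functions without poles in $\Delta$. Put $d:=1+\dim\mathcal K$.

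We have $\norm{\omega f}_{k+1}=\norm f_k$, and $\omega H^2$ has codimension one. Hence
\[
R_{k+1}(\omega,\eta)=q_0(\omega)\overline{q_0(\eta)}+\omega\bar\eta\,R_k(\omega,\eta),
\qquad q_0:=\frac{R_{k+1}(\cdot,0)}{\sqrt{R_{k+1}(0,0)}}\in\R+\mathcal K .
\]
By \eqref{eq:Y}, $\norm\cdot_k\le\norm\cdot_{k+1}$. The operator $(I+L_k^*L_k)^{-1}-(I+L_{k+1}^*L_{k+1})^{-1}$ is therefore positive semidefinite, and its range lies in $\mathcal K$. So there are $q_1,\dots,q_{d-1}\in\mathcal K$ with
\[
R_k(\omega,\eta)-R_{k+1}(\omega,\eta)=\sum_{i\ge1}q_i(\omega)\overline{q_i(\eta)} .
\]
All our norms are invariant under $f(\omega)\mapsto\overline{f(\bar\omega)}$, so the $q_i$ can be taken with real coefficients. Put $f_k:=(q_0,\dots,q_{d-1})$ and $f_k^+:=\diag(1,\omega,\dots,\omega)f_k$. The two kernel identities give
\[
(1-\omega\bar\eta)R_k(\omega,\eta)=\inner{f_k(\omega)}{f_k(\eta)},\qquad
(1-\omega\bar\eta)R_{k+1}(\omega,\eta)=\inner{f_k^+(\omega)}{f_k^+(\eta)} .
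\]
Thus the $\R^d$-valued functions $f_{k+1}$ and $f_k^+$ on $]-1,1[$ have the same Gram kernel. It follows that $f_{k+1}=V_kf_k^+$ for a real orthogonal matrix $V_k$. The functions $g_k:=\omega^{-k}f_k$ satisfy the required recursion.

By \eqref{eq:R},
\begin{equation}\label{eq:diag}
|f_k(\eta)|^2=1+(|\eta|^2-1)\big\langle(I+L_kL_k^*)^{-1}L_ke_\eta,\,L_ke_\eta\big\rangle_{\mathcal Y}
\end{equation}
for $|\eta|<1$. The set $\Delta$ is invariant under $\eta\mapsto1/\bar\eta$, so $e_\eta\in\mathcal A$ for all $\eta\in\Delta$, with a uniform bound on $\partial\Omega$. Both sides of \eqref{eq:diag} are therefore real analytic on $\Delta$, and the identity holds throughout $\Delta$. In particular, $|f_k(1)|=1$. It remains to prove that $|f_k|\le C|\Theta_k|$ on $\Delta$.

\emph{Step 3: the bound for $\eta\in\Delta$ with $|\eta|<1$.} For a polynomial $f$, the residue theorem gives
\[
\frac{W(\eta)f(\eta)}{\Theta_k(\eta)}=\frac1{2\pi i}\Big(\oint_{|\omega|=1}-\oint_{\partial\Omega}\Big)\frac{Wf}{\Theta_k}\,\frac{d\omega}{\omega-\eta}.
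\]
Since $|\Theta_k|=1$ on the circle, the first integral has modulus at most $C\norm f_{H^2}(1-|\eta|^2)^{-1/2}$. The second does not change if we subtract an element of $\mathcal A$ from $Wf/\Theta_k=W\omega^{-k}f/\phi_k$. By the term $l=k$ in the definition of $\norm\cdot_{\mathcal Y}$, its modulus is at most $C\norm{L_kf}_{\mathcal Y}$. Polynomials are dense, so $R_k(\eta,\eta)\le C|\Theta_k(\eta)|^2/(1-|\eta|^2)$. This is the desired bound.

\emph{Step 4: the bound for $\eta\in\Delta$ with $|\eta|>1$.} The inner product in \eqref{eq:diag} equals
\[
\min_{f\in H^2}\big(\norm f_{H^2}^2+\norm{L_k(e_\eta-f)}_{\mathcal Y}^2\big).
\]
Take $f:=\big(1-\overline{\Theta_k(\eta)}\,\Theta_k\big)e_\eta$. The first factor vanishes at the pole $1/\bar\eta$ of $e_\eta$, so $f\in H^2$. Since $|\Theta_k(\eta)|\ge1$, integration over the circle gives $\norm f_{H^2}^2\le4|\Theta_k(\eta)|^2/(|\eta|^2-1)$. By \eqref{eq:Y},
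\[
\norm{L_k(e_\eta-f)}_{\mathcal Y}=|\Theta_k(\eta)|\,\norm{\phi_ke_\eta}_{\mathcal Y}\le C|\Theta_k(\eta)| .
\]
Substituting in \eqref{eq:diag} gives $|f_k(\eta)|\le C|\Theta_k(\eta)|$. The case $|\eta|=1$ follows by continuity.
\end{proof}

The first component of $g_k$ could vanish at $s=0$, and Algorithm 2 would have to divide by it. Running several staggered copies removes this difficulty.

\begin{proof}[Proof of Proposition \ref{pr:coef}]
We return to the coordinate $s$. Apply Lemma \ref{lm:lat} with $n+K$ in place of $n$, where $K$ is chosen below. By \eqref{eq:band}, the maps $\ee^{cks}g_k$ are uniformly bounded on $\Delta$. Cauchy's estimate then shows that the derivative of $|g_k(s)|^2$ at $0$, along the real axis, differs from $-2ck$ by at most $C$. For real $s$ and $k\le n$, the recursion gives
\[
|g_k(s)|^2-|g_{k+K}(s)|^2=(1-\omega^{-2})\sum_{l=k}^{k+K-1}g_{l,1}(s)^2 .
\]
Differentiating at $0$ yields $4\sum_{l=k}^{k+K-1}g_{l,1}(0)^2\ge2cK-C$, with $C$ independent of $K$, $k$ and $n$. Fix $K\ge C$. Then this sum of squares is at least $K/4$.

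Form the vector $K^{-1/2}(g_k,\dots,g_{k+K-1})$, and permute its coordinates so that the $K$ first components come first. At $s=0$ the whole vector has norm one, and its first $K$ coordinates have norm at least $1/2$. Apply a real orthogonal transformation to those $K$ coordinates so that their values at $0$ become equal and positive. Call the result $G_k$.

Properties (b) and (c) are immediate. Property (a) holds because the last transformation commutes with $\diag(\omega^{-1}I_K,I)$.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}

In both propositions we take $t=1$ and draw the operator at random. It is then enough to bound the average squared error of every deterministic method from below, since we may condition on the random bits of a randomized one.

\begin{proposition}\label{pr:low1}
$\Err(N,\sigma)\ge\gamma/\sqrt{2(4N+\gamma^2)}$.
\end{proposition}

\begin{proof}
Let $m:=4N$ and $\HH:=\R^{m+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_m$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $T$ be the subdifferential of
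\[
x\mapsto x_0+\gamma\max_{1\le j\le m}\xi_jx_j .
\]
Put $z_0:=0$ and $p:=\mathbf e_0+\frac\gamma m\sum_j\xi_j\mathbf e_j$. Then $p\in T(-tp)$ for all $t\ge0$. Hence $S(1)z_0=-p$, and we may take $M^2=1+\gamma^2/m$.

On input $(w,\lambda)$, the oracle finds an index $j$ maximizing $\xi_jw_j$ and returns
\[
\tilde z:=w-\lambda(1+\gamma^2)\mathbf e_0,\qquad v:=\mathbf e_0+\gamma\xi_j\mathbf e_j\in T(\tilde z),\qquad\varepsilon:=0 .
\]
Both sides of the inequality in \eqref{eq:hpe} equal $\lambda^2\gamma^2(1+\gamma^2)$.

To find $j$, the oracle inspects the signs in decreasing order of $|w_j|$. It stops at the first index with $\xi_jw_j\ge0$, or at the last index if there is none. Each sign inspected for the first time stops this scan with conditional probability at least $1/2$. So at most $2N$ signs are inspected on average during the whole run.

Given the history of inspections, the remaining signs are independent and uniform. Each contributes at least $\gamma^2/m^2$ to the conditional mean squared error. The mean squared error is therefore at least $\gamma^2(m-2N)/m^2=\gamma^2/(2m)$. Dividing by $M^2$ finishes the proof.
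\end{proof}

\begin{proposition}\label{pr:low2}
$\Err(N,\sigma)\ge1/(32\pi N)$.
\end{proposition}

\begin{proof}
Let $m:=4N$ and $\HH:=\R^{2md}$, with $d$ large. Take a skew-symmetric matrix whose eigenvalues are $\pm i\pi l$, $l=1,\dots,m$, each of multiplicity $d$. Let $T$ be its conjugate by a Haar-distributed orthogonal matrix, and let $P_l$ be the orthogonal projection onto $\ker(T^2+\pi^2l^2I)$. For a fixed unit vector $z_0$, we may take $M=\pi m$, and
\[
S(1)z_0=\sum_l(-1)^lP_lz_0 .
\]
The oracle is exact, so $\tilde z_k=J_{\lambda_k}w_k$. Denote the output by $w_{N+1}$.

Put $\mathcal V_{-1}:=\{0\}$, $q_0:=z_0$ and $\mathcal V_0:=\R z_0$. For $1\le k\le N+1$, choose a unit vector $q_k\perp\mathcal V_{k-1}$ with $w_k\in\mathcal V_{k-1}+\R q_k$, as a measurable function of the earlier answers. For $1\le k\le N$, put $\mathcal V_k:=\mathcal V_{k-1}+\R q_k+\R\tilde z_k$. Let $Z_k$ be the $T$-invariant subspace spanned by the mutually orthogonal vectors
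\begin{equation}\label{eq:basis}
P_lq_k,\quad TP_lq_k/(\pi l)\qquad(1\le l\le m).
\end{equation}

Given the answers before call $k$, the law of $T$ is invariant under conjugation by the orthogonal maps that fix $\mathcal V_{k-1}$ pointwise. This follows by induction. Indeed, $T\mapsto\tilde z_k$ is equivariant under the compact subgroup that also fixes $q_k$, so conditioning on $\tilde z_k$ leaves a law invariant under the stabilizer of $\tilde z_k$.

Let $P$ be one of the $P_l$, or the projection onto $Z_0+\dots+Z_{k-1}$. By this invariance, $\norm{Pq_k}$ has the same law as $\norm{Pq}$, where $q$ is uniform on the unit sphere of $\mathcal V_{k-1}^\perp$ and conditionally independent of $T$. Since $\dim\mathcal V_{k-1}\le2N+1$,
\[
\norm{Pq_k}^2-\frac{\operatorname{rank}P}{2md}\to0\qquad(d\to\infty)
\]
in probability, uniformly over all methods. Thus the vectors \eqref{eq:basis} have squared norms tending to $1/m$. Their projections onto $Z_0+\dots+Z_{k-1}$ tend to zero, because that projection has bounded rank and commutes with $T$ and the $P_l$. The spaces $Z_0,\dots,Z_{N+1}$ are therefore asymptotically orthogonal. For large $d$, with probability at least $1/2$,
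\begin{equation}\label{eq:good}
\norm{P_lz_0}^2\ge\frac1{2m}\ \text{ for all }l,\qquad
\norm{x+x'}\ge\frac{\norm x}2\ \text{ for all }x\in Z_0,\ x'\in Z_1+\dots+Z_{N+1}.
\end{equation}

By induction, every element of $\mathcal V_k$ has the form $g(T)J_{\lambda_1}\cdots J_{\lambda_k}z_0+x'$, where $g$ is a real polynomial of degree at most $k$ and $x'\in Z_1+\dots+Z_k$. Hence $w_{N+1}\in R(T)z_0+Z_1+\dots+Z_{N+1}$, where
\[
R(s)=\frac{g(s)}{\prod_{j\le N}(1+\lambda_js)},\qquad\deg g\le N .
\]
The function $\theta\mapsto\re R(i\theta)$ has the sign of a polynomial of degree at most $N$ in $\theta^2$. So it changes sign at most $N$ times for $\theta>0$. Consequently, at least $N$ of the $2N$ pairs $\{2j-1,2j\}$ contain an index $l$ with $|R(i\pi l)-(-1)^l|\ge1$. On the event \eqref{eq:good},
\[
\norm{w_{N+1}-S(1)z_0}^2\ge\frac14\sum_l|R(i\pi l)-(-1)^l|^2\norm{P_lz_0}^2\ge\frac N{8m}=\frac1{32}.
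\]
The root-mean-square error is thus at least $1/8$, while $M=4\pi N$.
\end{proof}

\begin{theorem}[optimal complexity under the HPE criterion]\label{th:main}
There is an absolute constant $C$ such that, for all $N\ge1$ and $\sigma\in[0,1[$,
\[
\frac1C\min\Big\{1,\ \frac1N+\frac\sigma{\sqrt{(1-\sigma^2)N}}\Big\}\le\Err(N,\sigma)\le C\min\Big\{1,\ \frac1N+\frac\sigma{\sqrt{(1-\sigma^2)N}}\Big\}.
\]
\end{theorem}

\begin{proof}
Combine Corollary \ref{cor:up} with Propositions \ref{pr:low1} and \ref{pr:low2}.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] For tolerances $\sigma_N$ depending on the budget, the order $1/N$ is attainable if and only if $\sigma_N=\mathcal O(N^{-1/2})$.
\item[(ii)] Proposition \ref{pr:low1} uses a polyhedral convex function and $\varepsilon=0$. The loss caused by relative errors is thus already present for gradient flows, where the exact PP method has order one.
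\end{itemize}

\section{Inertial forward-backward and Tseng-type methods}\label{sec:split}

Let $T=F+B$, where $B$ is maximal monotone and $F:\HH\to\HH$ is monotone and $L$-Lipschitz. Given $(w,\lambda)$, put $\tilde z:=(I+\lambda B)^{-1}(w-\lambda F(w))$. We use two known realizations of the oracle \cite[Section 3]{AM}.
\begin{itemize}
\item[(T)] Tseng's choice $v:=F(\tilde z)-F(w)+(w-\tilde z)/\lambda$, $\varepsilon:=0$ satisfies \eqref{eq:hpe} if $\lambda L\le\sigma$.
\item[(FB)] If $F$ is $(1/L)$-cocoercive, the choice $v:=(w-\tilde z)/\lambda$, $\varepsilon:=L\norm{\tilde z-w}^2/4$ satisfies \eqref{eq:hpe} if $\lambda L\le2\sigma^2$.
\end{itemize}

\begin{corollary}[error estimates for the splitting methods]
Let $\dist(0,T(z_0))\le M$, $n\ge8Lt$ and $h=t/n$. Run Algorithm 2 with {\rm(T)} and $\sigma=4hL$, or with {\rm(FB)} and $\sigma^2=2hL$. It uses $\mathcal O(n)$ evaluations of $F$ and of resolvents of $B$ on average. The error $(\E\norm{z_n-S(t)z_0}^2)^{1/2}$ is at most
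\[
\frac{CMt}n\Big(1+\frac{Lt}{\sqrt n}\Big)\ \text{ for {\rm(T)}},\qquad
\frac{CMt}n\big(1+\sqrt{Lt}\,\big)\ \text{ for {\rm(FB)}}.
\]
\end{corollary}

\begin{proof}
The stepsize conditions hold because $\lambda\le4h$, by \eqref{eq:par}. In both cases $\sigma\le1/2$, so $\gamma\le2\sigma$. Apply Theorem \ref{th:up} with $y=z_0$.
\end{proof}

\noindent{\bf Remark.} Once $n\ge(Lt)^2$, the bound for (T) is $CMt/n$, with a constant independent of $L$. We do not claim that the dependence on $L$ is optimal in the other regimes.

\section{Concluding remarks}\label{sec:end}

Theorem \ref{th:main} settles, for the approximation of monotone flows, what inertia can gain and what relative errors cost. Variable multi-step inertia raises the order from $1/2$ to $1$, and any fixed positive tolerance brings it back to $1/2$.

The theorem counts oracle calls only. Algorithm 2 stores $\mathcal O(n)$ vectors, its coefficients depend on $n$, and its constants are large, so we make no claim of practical efficiency. We do not know whether bounded memory suffices, or whether a deterministic method attains the optimal order uniformly for $0<\sigma\le1/3$.

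\appendix
\section{Auxiliary results}

\begin{lemma}\label{lm:ker}
There is a smooth $\psi>0$, with $\int\psi=1$ and $\psi(t)\le C(1+|t|)^{-4}$, that has the following property. Let $\mu,\delta>0$ satisfy $\mu/\delta\le r/2$, and put $\psi_\delta(t):=\psi(t/\delta)/\delta$. For a bounded holomorphic map $G(s)=\sum_j\beta_js^j$ on $\Delta$, with $\beta_j\in\R^d$, define
\[
[G]:=\sum_{j\ge0}\beta_j\mu^j\psi_\delta^{(j)} .
\]
Then $\int[G]=G(0)$, $[sG]=\mu[G]'$ and $[\ee^{-as}G](t)=[G](t-a\mu)$ for $a\in\R$. Moreover, with $C$ independent of $d$,
\[
\big|[G]-G(0)\psi_\delta\big|\le\frac{C\mu}{r\delta}\Big(\sup_\Delta|G|\Big)\psi_\delta .
\]
\end{lemma}

\begin{proof}
Let $g(t):=t^{-4}\sin^4(t/8)$, and let $\psi$ be the multiple of $g(t)+g(t-4\pi)$ with integral one. Since $\sin^4+\cos^4\ge1/2$, the function $\psi$ is comparable to $(1+|t|)^{-4}$. It is entire, with $|\psi(\zeta)|\le C\ee^{|\operatorname{Im}\zeta|/2}(1+|\zeta|)^{-4}$. Cauchy's estimate on the circle of radius $j\ge1$ about $t\in\R$, followed by Stirling's formula, gives
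\[
|\psi^{(j)}(t)|\le C\,j!\,j^{-j}\ee^{j/2}(1+j)^4(1+|t|)^{-4}\le C\psi(t)
\]
uniformly in $j$. Together with $|\beta_j|\le r^{-j}\sup_\Delta|G|$, this proves convergence of the series and the stated inequality.

The Fourier transform of $\psi_\delta$ is supported in $|\xi|\le1/(2\delta)$, and that of $[G]$ is $G(i\mu\xi)\widehat{\psi_\delta}(\xi)$. The three identities follow.
\end{proof}

The next facts about irrational rotations are classical. We include a proof in the form used above.

\begin{lemma}\label{lm:rot}
\begin{itemize}
\item[\rm(a)] As $j$ ranges over any $\ell$ consecutive integers, the $(i+1)$st smallest value of $|j\sqrt2|_{\mathbb Z}$ is at least $i/(8\ell)$.
\item[\rm(b)] For $g\in C^2[0,1]$ and $J\ge1$,
\[
\Big|\sum_{j=1}^Jg\Big(\big(2|j\sqrt2|_{\mathbb Z}\big)^{1/2}\Big)-J\int_0^1g(\sqrt\xi\,)\,d\xi\Big|\le C\norm g_{C^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
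(a) Since $|2m^2-q^2|\ge1$ for integers $m\ge1$ and $q$, we have $|m\sqrt2|_{\mathbb Z}\ge1/(4m)$. So $\ell$ consecutive multiples of $\sqrt2$ are $1/(4\ell)$-separated modulo one. An interval centered at zero that contains $i+1$ of them has length at least $i/(4\ell)$.

(b) Assume $\norm g_{C^2}\le1$, and put $G(\xi):=g((2|\xi|_{\mathbb Z})^{1/2})$. The mean of $G$ is the integral in the statement. On $]0,1/2[$ we have $|G'|\le C\xi^{-1/2}$ and $|G''|\le C\xi^{-3/2}$. For $m\ge1$,
\[
\widehat G(\pm m)=-\frac1{\pi m}\int_0^{1/2}G'(\xi)\sin(2\pi m\xi)\,d\xi .
\]
Split the integral at $1/(2m)$ and integrate the second piece by parts. This gives $|\widehat G(\pm m)|\le Cm^{-3/2}$. Summing the geometric series in $j$ for each Fourier mode, we bound the quantity in (b) by
\[
C\sum_{m\ge1}\frac{m^{-3/2}}{|m\sqrt2|_{\mathbb Z}} .
\]
By (a), applied to $0,\dots,\ell$, we have $\sum_{m=1}^\ell1/|m\sqrt2|_{\mathbb Z}\le C\ell\log(2\ell)$. Grouping terms into dyadic blocks shows that the series converges.
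\end{proof}

\end{document}
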